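# Separating sparse principal components by their tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis estimates the span of the loading vectors in a factor model. The covariance matrix does not determine the vectors themselves when they are oblique, or when they are orthogonal with equal eigenvalues. We ask whether they can be recovered from their small coordinates. Suppose the ordered coordinates of each vector decay like $\nu^{-1/r}$ and the overlap of the vectors lies in a weak-$\ell_\rho$ ball, with $0<\rho<r<2$. No coordinate needs to vanish, and the largest ones may be mixed arbitrarily. We determine the high-dimensional minimax risk up to constants. Apart from logarithms, it is
$$n^{-(1-r/2)}+n^{-(r-\rho)/\operatorname{med}(\rho,1,r)},$$
where med denotes the median. The first term is the cost of estimating the span. The second replaces the usual eigengap term. A fast algorithm attains the rate and, for $r\ne1$, needs no knowledge of the sparsity parameters.

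## 1. Introduction

High-dimensional measurements are often driven by a few latent factors. A standard model is
$$x_i=Au_i+\sigma z_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $A=[a_1,\dots,a_m]$ is a $p\times m$ loading matrix, and the vectors $u_i\sim N_m(0,\Phi)$ and $z_i\sim N_p(0,I)$ are independent. The columns of $A$ frequently have individual meanings, such as the spectra of the substances in a mixture.

When the columns are sparse, their span can be estimated even if $p\gg n$. After the single spike analysis of Johnstone and Lu [12], Ma [16] treated several spikes, with each eigenvector in a weak-$\ell_r$ ball. For fixed spikes and $p\ge n$, his iterative thresholding algorithm estimates the span with squared error of order $(\log p/n)^{1-r/2}$. Optimal subspace rates with growing rank were obtained in [7, 8, 20].

The corresponding results for individual eigenvectors [4, 16, 17] require an eigengap. Their error includes a parametric term that grows as the gap closes, and Ma remarks that sparsity does not remove it. The effect is visible in his Table 2. With spikes $(60,55,50,45)$, the loss is $0.016$ for the whole subspace and $0.31$ for the first eigenvector. For oblique $A$, even a large gap does not help, since the loadings need not be eigenvectors.

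Factor analysts address this ambiguity by rotation, beginning with varimax [13]. Existing guarantees use features that load on only one factor [2], independent non-Gaussian factors [3, 18], or conditions under which a rotation criterion has a local optimum at or near the true matrix [9, 11, 15].

This paper uses a different source of information. A vector that is exactly as sparse as a weak-$\ell_r$ ball permits has a long tail of small coordinates. In [16] that tail is the source of the thresholding bias. However, if different loadings have their tails mostly in different places, then mixing the loadings also mixes the tails, and this may be detectable. Are the tails enough to recover the individual vectors, and at what rate?

We show that they are enough whenever the overlap of the loadings is sparser than the loadings. We give an estimator, and we prove matching upper and lower bounds that include the logarithmic factors. The bounds yield a critical curve: on one side the individual vectors are as easy to estimate as their span, and on the other they are polynomially harder. To our knowledge, this question has not been studied before. The eigengap bounds give no uniform guarantee in our setting, and varimax can fail there even without noise.

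Section 2 states the problem and the algorithm. Section 3 gives the rates, Section 4 the computational cost, and Section 5 the proofs.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{ran}(A)$ for the column space and $A_{\nu\cdot}$ for the $\nu$th row. The ordered magnitudes of a vector $u$ are $|u|_{(1)}\ge|u|_{(2)}\ge\cdots$. We write $u\in w\ell_r(s)$ if $|u|_{(\nu)}\le s\nu^{-1/r}$ for all $\nu$.

The number of factors $m\ge2$ is fixed. Both $m$ and $\sigma=\sigma(n)\in(0,1]$ are known. Put
$$N=\frac n{\sigma^2},\qquad p_N=p\vee N,\qquad \tau=\Big(\frac{\log p_N}{N}\Big)^{1/2},\qquad \zeta=(N\log N)^{-1/2}.$$
Positive constants $c,C$ may change from line to line. They depend only on $m$ and on the fixed parameters $r,\rho,s,r'$ introduced below.

### 2.2. Framing the problem: estimating individual loadings

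The *overlap* of $A$ is the $p$-vector $\omega$ whose coordinate $\omega_\nu$ is the second largest of $|a_{\nu1}|,\dots,|a_{\nu m}|$. Fix $0<\rho<r<2$ and $s>1$. Let $\mathcal T_n$ consist of the pairs $(A,\Phi)$ such that $A$ has unit columns and:

- **(T1)** the singular values of $A$ and the eigenvalues of $\Phi$ lie in $[1/s,s]$;
- **(T2)** each $a_j$ belongs to $w\ell_r(s)$, and $|a_j|_{(\nu)}\ge s^{-1}\nu^{-1/r}$ for $\nu\le p/s$;
- **(T3)** $\omega\in w\ell_\rho(s)$.

Let $\mathcal T_n^{=}$ be the subclass with $A'A=\Phi=I$. There the covariance matrix is $AA'+\sigma^2I$, and the $a_j$ are eigenvectors with one common eigenvalue.

Without the lower bound in (T2), or with $\rho=r$, consistent estimation is impossible for large $s$. In the first case take $A=[e_1,\dots,e_m]$. In the second take columns with disjoint supports that satisfy (T2). Rotating two columns by $\pi/4$ then gives another admissible matrix with the same $AA'$.

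As in [16], the loss between subspaces with projections $P$ and $\widehat P$ is $\|P-\widehat P\|^2$, and we denote it by $L$. For loadings we apply it to each column, after matching labels:
$$L(A,\widehat A)=\min_{\pi}\max_{j}L\big(\operatorname{span}\{a_j\},\operatorname{span}\{\widehat a_{\pi(j)}\}\big).$$
Here $\pi$ runs over permutations. In both uses, $L^{1/2}$ satisfies the triangle inequality.

**Example 1.** Let the $a_j$ be wavelet coefficients of curves that are rough on separated intervals and smoother elsewhere. Specifically, suppose that at level $l$ the coefficients of $a_j$ are of exact order $2^{-l(\alpha+1/2)}$ on its own interval. Suppose they are $O(2^{-l(\alpha'+1/2)})$ elsewhere, with $\alpha'>\alpha>0$. Then (T2) and (T3) hold with $r=2/(2\alpha+1)$ and $\rho=2/(2\alpha'+1)$.

**Example 2.** Take $m=2$ and stack $\sqrt{1-\epsilon^2}\,R$ on top of $\epsilon D$. Here $R$ is the rotation by $\pi/4$, and the two unit columns of $D$ occupy disjoint halves of the rows, with entries proportional to $\nu^{-1/r}$. The resulting $A$ belongs to $\mathcal T_n^=$ for large $s$. For $q>r$, uniformly in $p$ and in orthogonal $O$,
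$$\sum_{\nu,j}|(AO)_{\nu j}|^q=(1-\epsilon^2)^{q/2}\sum_{\nu,j}|(RO)_{\nu j}|^q+O(\epsilon^q).$$
For small $\epsilon$, minimizing this when $q<2$, or maximizing it when $q>2$, makes $RO$ nearly a signed permutation. The loss is then close to $1/2$, although the span is known exactly. The case $q=4$ is raw varimax.

### 2.3. Tail rotation algorithm

Algorithm 1 converts the $n\times p$ data matrix $X$ into two noisy copies of $AG$, where $G$ is an unknown $m\times m$ matrix. In both algorithms, a step that is undefined returns a fixed default.

> **Algorithm 1 (Reduction).**
>
> 1. Draw an $n\times p$ standard Gaussian matrix $\widetilde Z$. Set $X^\pm=X\pm\sigma\widetilde Z$ and $S^+=(X^+)'X^+/n$.
> 2. Let $B=\{\nu:S^+_{\nu\nu}\ge2\sigma^2+n^{-1/4}\}$. Let $\widehat Q$ contain the $m$ leading eigenvectors of $S^+_{BB}$, padded with zeros.
> 3. Let the $n\times m$ matrix $W$ be an orthonormal basis of $\operatorname{ran}(X^+\widehat Q)$. Set $Y=(X^-)'W/\sqrt n$.
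> 4. Draw a $p\times m$ standard Gaussian matrix $\bar Z$. Output $Y^{(1)}=Y+\sqrt{2/N}\,\bar Z$ and $Y^{(2)}=Y-\sqrt{2/N}\,\bar Z$.

Most small rows of $AG$ that stand above the noise point nearly along a row of $G$. Clustering their directions gives a rough inverse of $G$. We correct it by robust regressions between columns, with the score
$$\psi_b(x;v)=\int_0^1(1-t)\,\frac{\sin(tx/b)}{t}\,\exp\Big(\frac{t^2v}{2b^2}\Big)\,dt. \tag{2.1}$$
This is a sign function smoothed at scale $b$ and corrected for Gaussian noise of variance $v$.

Let $\eta$ be any thresholding function as in [16]. That is, $|\eta(t,\gamma)-t|\le\gamma$ for all $t$, and $\eta(t,\gamma)=0$ for $|t|\le\gamma$.

> **Algorithm 2 (Tail rotation).**
>
> 1. *Pilot.* List the rows of $Y^{(1)}$ of norm at least $N^{-1/4}$. Put $\epsilon=1/\log N$, and measure angles between the lines that rows span. Repeat $m$ times: choose a listed row with the most listed rows within angle $\epsilon$, then remove all rows within angle $4\epsilon$ of it. Normalize the chosen rows, invert the matrix they form, and rescale the columns of the inverse to unit length. Call the result $F=[f_1,\dots,f_m]$, and write $Y^{(t)}F=(y^{(t)}_{\nu j})$.
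> 2. *Selection.* For each $j$, let
> $$H_j=\{\nu:|y^{(1)}_{\nu j}|=\max_i|y^{(1)}_{\nu i}|\ge12\tau\}.$$
> Enumerate it as $\nu_1,\nu_2,\dots$ in decreasing order of $|y^{(1)}_{\nu j}|$, and put $\varsigma_l=\operatorname{sgn}y^{(1)}_{\nu_lj}$. With $\widehat r=2\log\operatorname{card}(H_j)/\log N$, set
> $$\beta=\tfrac12\mathbf 1_{(\widehat r<1)},\qquad \kappa=\widehat r^{\,2}|\widehat r-1|/16, \tag{2.2}$$
> and $b=(8/\kappa)^{1/2}\zeta$.
> 3. *Slopes.* For $i\ne j$, define
> $$\Psi_{ji}(\theta)=\sum_l l^{-\beta}\,\psi_b\Big(\varsigma_l\big(y^{(2)}_{\nu_li}-\theta y^{(2)}_{\nu_lj}\big);\ 4\|f_i-\theta f_j\|^2/N\Big).$$
> On the grid $N^{-1}\mathbb Z\cap[-1,1]$, find consecutive points with $\Psi_{ji}(\theta-1/N)>0\ge\Psi_{ji}(\theta)$. Set $\widehat T_{ji}=\theta$ and $\widehat T_{jj}=1$.
> 4. *Output.* Return $\widehat A=\eta(Y^{(1)}F,12\tau)\,\widehat T^{-1}$, with $\eta$ applied entrywise.

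*Bibliographical note.* Algorithm 1 combines diagonal thresholding [12] with the noise splitting and regression reduction of Cai, Ma and Wu [7]. Finding mixing directions by clustering is familiar in sparse source separation [5]. The function (2.1) is a corrected score in the sense of Stefanski [19].

Fourier methods for Gaussian means under contamination were developed by Cai and Jin [6] and by Kotekal and Gao [14]. The latter obtain a logarithmic gain over the median, and report its independent discovery by Carpentier and Verzelen. Our use of the scale $\zeta$, and the frequency matching in Lemma 5.4, adapt those ideas.

## 3. Statistical properties

### 3.1. A special case

We begin with equal spikes of fixed size and very sparse eigenvectors. The following is a consequence of Theorems 3.2 and 3.3.

**Theorem 3.1.** *Let $\sigma=1$, $p\ge n$, $\log p=n^{o(1)}$ and $0<\rho<r<1$. For sufficiently large $s$,*
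$$\inf_{\widehat A}\sup_{\mathcal T_n^=}\mathbb E\,L(A,\widehat A)\asymp\Big(\frac{\log p}{n}\Big)^{1-r/2}+\Big(\frac1{n\log n}\Big)^{1-\rho/r}.$$
*Algorithm 2 attains this rate.*

Thus every eigenvector can be estimated at a polynomial rate although all gaps between the spikes are zero. For example, if $r=2/3$ and $\rho=2/5$, the rate is $(\log p/n)^{2/3}$ for the span and $(n\log n)^{-2/5}$ for the eigenvectors.

### 3.2. Assumptions and key quantities

The general results allow $\sigma\to0$, which corresponds to diverging spikes.

**Condition GR.** *As $n\to\infty$, $\log p_N=n^{o(1)}$ and $p\ge N^{r/2}$.*

Define
$$k=\zeta^{-\rho},\qquad K=\tau^{-r},\qquad \theta_n=\frac{\int_k^Kx^{-1/\rho}\,dx}{\int_k^Kx^{-1/r}\,dx}. \tag{3.1}$$
Up to constants, $K$ coordinates of each loading stand above the noise, and at most $k$ coordinates of the overlap exceed $\zeta$. Under Condition GR, $K/k=N^{(r-\rho)/2+o(1)}$.

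The quantity $\theta_n$ compares the $\ell_1$ mass of the overlap with that of a loading, over the ranks between $k$ and $K$. With $\delta=1/\rho-1/r$, it is a weighted average of $x^{-\delta}$ over $[k,K]$. Hence
$$K^{-\delta}\le\theta_n\le k^{-\delta}=\zeta k^{1/r}=\zeta^{1-\rho/r}. \tag{3.2}$$
Evaluating the integrals gives the following orders.

| Range | Order of $\theta_n^2$ |
|---|---|
| $\rho<r<1$ | $(N\log N)^{-(1-\rho/r)}$ |
| $\rho<r=1$ | $(N\log N)^{-(1-\rho)}(\log N)^{-2}$ |
| $\rho<1<r$ | $(N\log N)^{-(1-\rho)}(\log p_N/N)^{r-1}$ |
| $\rho=1<r$ | $(\log p_N/N)^{r-1}(\log N)^2$ |
| $1<\rho<r$ | $(\log p_N/N)^{r/\rho-1}$ |

In every case, $\theta_n^2=N^{-(r-\rho)/\operatorname{med}(\rho,1,r)+o(1)}$.

### 3.3. Main results

**Theorem 3.2.** *Assume Condition GR and $r\ne1$. For large $n$, uniformly over $\mathcal T_n$, with probability at least $1-Cp_N^{-2}$, the output of Algorithm 2 satisfies*
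$$L(A,\widehat A)\le C(\tau^{2-r}+\theta_n^2),\qquad L(\operatorname{ran}A,\operatorname{ran}\widehat A)\le C\tau^{2-r}.$$
*The same bounds hold in expectation. They also hold for $r=1$ if (2.2) is replaced by $(\beta,\kappa)=(1/2,1/16)$ when $\rho\le1/2$, and by $(\beta,\kappa)=(0,(2\rho-1)/8)$ when $\rho>1/2$.*

For $r\neq1$ the estimator uses none of $r$, $\rho$, $s$ or $\Phi$. The next result shows that it is optimal, even among estimators told that the loadings are orthonormal and $\Phi=I$.

**Theorem 3.3.** *Assume Condition GR and $p\ge N^{r'}$ for some fixed $r'>r$. If $s\ge s_0(m,r,r',\rho)$, then for large $n$,*
$$\inf_{\widehat A}\sup_{\mathcal T_n^=}\mathbb E\,L(A,\widehat A)\ge c(\tau^{2-r}+\theta_n^2),\qquad
\inf_{\widehat{\mathcal S}}\sup_{\mathcal T_n^=}\mathbb E\,L(\operatorname{ran}A,\widehat{\mathcal S})\ge c\,\tau^{2-r}.$$

We make no optimality claim for smaller $p$. Comparing the exponents of the two terms gives the critical curve.

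**Corollary 3.1.** *Under the conditions of Theorem 3.3, let*
$$\rho_c(r)=\begin{cases}r^2/2,&0<r\le1,\\ 3r/2-1,&1\le r\le4/3,\\ 2r/(4-r),&4/3\le r<2.\end{cases}$$
*Over either $\mathcal T_n$ or $\mathcal T_n^=$, the minimax risks for the loadings and for their span have the same order if $\rho<\rho_c(r)$. Their ratio grows polynomially in $N$ if $\rho>\rho_c(r)$.*

The rates involve $n$ and $\sigma$ only through $N$. If $N=n^a$ with $a$ large enough and Condition GR holds, the risk in Theorem 3.2 is $o(1/n)$. For comparable spikes, the parametric term in [16, Corollary 3.2] is at least of order $1/n$. So on the class $\mathcal T_n$ the tails can improve on that bound even when the eigenvalues are well separated.

## 4. Computational complexity

On the event $\mathcal E$ of Lemma 5.1 below, $\operatorname{card}(B)=O(n^{1/4})$. Algorithm 1 needs only the diagonal of $S^+$ and the block $S^+_{BB}$, so it costs $O(np)$ operations. The pilot step compares $O(N^{r/4})$ rows pairwise, at cost $O(p)$.

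Each $H_j$ has $O(K)$ elements, and the sign change in step 3 can be found by bisection. That step therefore needs $O(K\log N)$ evaluations of the one-dimensional integral (2.1).

## 5. Proof

### 5.1. Main ideas and outline of proof

For the upper bound, Sections 5.2 and 5.3 reduce the problem to regressions in which the regressors decay like $l^{-1/r}$ and the deterministic errors lie in a weak-$\ell_\rho$ ball. Section 5.4 bounds the error in the slopes, and Section 5.5 concludes.

For the lower bound, Section 5.6 hides a rotation of order $\theta_n$. On the largest rows, the permitted overlap absorbs the rotation. On intermediate rows, a small shift of every row is imitated by larger shifts of a few rows. The smallest rows are hidden among the null features.

Throughout, $n$ is large and all $o(1)$ terms are uniform. We repeatedly use that, for $u\in w\ell_r(s)$ and $x>0$,
$$\operatorname{card}\{\nu:|u_\nu|\ge x\}\le(s/x)^r,\qquad \sum_\nu (u_\nu^2\wedge x^2)\le Cx^{2-r}. \tag{5.1}$$

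### 5.2. Reduction to a Gaussian matrix model

Let $U$ be the $n\times m$ matrix of factors, and let $G=U'W/\sqrt n$.

**Lemma 5.1.** *We have $Y^{(t)}=AG+2N^{-1/2}Z^{(t)}$ for $t=1,2$, where $Z^{(1)},Z^{(2)}$ are standard Gaussian matrices, independent of each other and of $(U,X^+)$. There is an event $\mathcal E$, determined by $(U,X^+,Z^{(1)})$ and of probability at least $1-Cp_N^{-2}$, on which the singular values of $G$ lie in $[c,C]$ and every row of $2N^{-1/2}Z^{(1)}$ has norm at most $6\tau$.*

*Proof.* The noises in $X^+$ and $X^-$ are independent with variance $2\sigma^2$, and $W$ depends only on $X^+$. So $Y-AG$ has independent $N(0,2/N)$ entries and is independent of $(U,X^+)$. The second splitting gives the representation. The bound on the rows follows from $\mathbb P(\chi^2_m>9\log p_N)\le Cp_N^{-4}$.

Let $B^+=\{\nu:A_{\nu\cdot}\Phi A_{\nu\cdot}'\ge n^{-1/4}/2\}$. Since $A\Phi A'$ has bounded trace, $\operatorname{card}(B^+)\le Cn^{1/4}$. The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [10]. Therefore, outside an event of probability $Cpe^{-c\sqrt n}\le p_N^{-2}$:

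- each $S^+_{\nu\nu}$ is within $n^{-1/4}/2$ of its mean;
- the sample covariance matrix of $(u_i,x^+_{i,B^+})$ is within $n^{-1/4}$ of its mean in spectral norm.

Then $B\subset B^+$, and the rows of $A$ outside $B$ have norm at most $Cn^{-1/8}$. By (5.1), their total Frobenius norm is $o(1)$. By (T1) and Weyl's inequality, the $m$th eigenvalue of $S^+_{BB}$ is at least $2\sigma^2+s^{-3}-o(1)$.

Every unit $v\in\operatorname{ran}\widehat Q$ therefore satisfies $v'A\Phi A'v\ge s^{-3}-o(1)$. Consequently,
$$\|U'X^+v\|/n\ge\|\Phi A'v\|-o(1)\ge c,\qquad \|X^+v\|\le C\sqrt n.$$
Each unit vector of $\operatorname{ran}W$ has the form $X^+v/\|X^+v\|$, so the smallest singular value of $G$ is at least $c$. Finally, $\|G\|\le\|U\|/\sqrt n\le C$. ∎

### 5.3. The pilot step and the selected rows

**Lemma 5.2.** *On $\mathcal E$, after relabeling the factors, $M=GF$ satisfies $c\le|M_{jj}|\le C$ and $|M_{ji}|\le C\epsilon$ for $i\ne j$.*

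*Proof.* Put $t=N^{-1/4}$, and let $g_j$ be the $j$th row of $G$. The angles between the lines of the $g_j$ are at least $c$. Call a listed row *good* if $\omega_\nu\le t\epsilon^2$. By (T3), only $O((t\epsilon^2)^{-\rho})=o(t^{-r})$ rows violate this inequality.

A good row has *type $j$* if $a_{\nu j}$ is its largest loading in magnitude. Since $\tau=o(t\epsilon^2)$, such a row of $Y^{(1)}$ equals $a_{\nu j}g_j+O(t\epsilon^2)$. It is thus within angle $O(\epsilon^2)$ of $g_j$. By (T2), each type has at least $ct^{-r}$ good rows.

As long as some type remains intact, the chosen row has at least $ct^{-r}$ neighbors. One of them is good, say of type $j$, so the chosen row is within angle $2\epsilon$ of $g_j$. The removal then deletes all good rows of type $j$ and no other good rows. By induction, each type is found exactly once.

After relabeling, the normalized chosen rows form a matrix $D_0G+O(\epsilon)$, where $D_0$ is diagonal with entries $\pm1/\|g_j\|$. Inverting it and rescaling the columns proves the claim. ∎

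Write $AM=(\bar y_{\nu j})$ and $T_{ji}=M_{ji}/M_{jj}$. On $\mathcal E$ we have $|y^{(1)}_{\nu j}-\bar y_{\nu j}|\le6\tau$, because the $f_j$ are unit vectors. Fix $i\ne j$. For $\nu_l\in H_j$, define the regressor and the error
$$w_l=\varsigma_l\,\bar y_{\nu_lj},\qquad e_l=\varsigma_l\,(\bar y_{\nu_li}-T_{ji}\bar y_{\nu_lj}).$$

**Lemma 5.3.** *There is a constant $c_1>0$ such that, on $\mathcal E$:*

1. *$\operatorname{card}(H_j)\le CK$, all $w_l$ are positive, and $(e_l)\in w\ell_\rho(C)$;*
2. *$\operatorname{card}(H_j)\ge\lfloor c_1K\rfloor$, and $w_l\ge c\,l^{-1/r}$ for $l\le c_1K$.*

*Proof.* By Lemma 5.2, for every column $h$,
$$\bar y_{\nu h}=M_{hh}a_{\nu h}+o(1)\|A_{\nu\cdot}\|. \tag{5.2}$$
Let $\nu=\nu_l\in H_j$. Then $w_l\ge|y^{(1)}_{\nu j}|/2\ge6\tau$ and $\max_h|\bar y_{\nu h}|\le3w_l$. With (5.2), this gives $|a_{\nu j}|\ge c\|A_{\nu\cdot}\|$ and $|a_{\nu j}|\ge c\tau$. The bound on $\operatorname{card}(H_j)$ follows from (5.1).

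For $h\ne j$ we also obtain $|a_{\nu h}|\le C(|a_{\nu h}|\wedge|a_{\nu j}|)\le C\omega_\nu$. In
$$e_l=\varsigma_l\sum_h a_{\nu h}(M_{hi}-T_{ji}M_{hj})$$
the term $h=j$ vanishes. Hence $|e_l|\le C\omega_{\nu_l}$, which proves claim 1.

Now let $l\le c_1K$. Since $K=o(p)$, (T2) provides $2l$ rows with $|a_{\nu j}|\ge u:=s^{-1}(2l)^{-1/r}$. Fix a small constant $c_0$. At most $Cl^{\rho/r}$ rows have $\omega_\nu>c_0u$, and this is at most $l$ once $l$ exceeds a constant $l_0$.

By (5.2), the remaining rows satisfy $|\bar y_{\nu j}|\ge cu$ and $|\bar y_{\nu h}|\le|\bar y_{\nu j}|/2$ for $h\ne j$. Choose $c_1$ so small that $cu\ge24\tau$. Then these rows belong to $H_j$ and have $|y^{(1)}_{\nu j}|\ge3cu/4$.

Thus $|y^{(1)}_{\nu_lj}|\ge c\,l^{-1/r}$ for $l_0<l\le c_1K$. By monotonicity the same holds for $l\le l_0$, with a smaller constant. Since $w_l\ge|y^{(1)}_{\nu_lj}|/2$, claim 2 follows. ∎

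### 5.4. Accuracy of the slopes

**Proposition 5.1.** *Condition on $(U,X^+,Z^{(1)})$, and suppose that $\mathcal E$ holds and $\kappa\in[\kappa_0,\kappa_1]$ for fixed positive constants. With probability at least $1-Cp_N^{-2}$:*

1. *if $\beta=1/2$ and $\kappa_1<\rho/4$, then $|\widehat T_{ji}-T_{ji}|\le C\zeta^{1-\rho/r}$;*
2. *if $\beta=0$, $r\ge1$ and $\kappa_1<\rho/2-r/4$, then $|\widehat T_{ji}-T_{ji}|\le C\theta_n$.*

*Proof.* Let $\varphi(u)=\int_0^1(1-t)t^{-1}\sin(tu)\,dt$. This function is odd, with $\varphi'(u)=(1-\cos u)/u^2\in[0,1/2]$ and $\varphi(\infty)=\pi/2$. Therefore
$$\varphi(u+e)\ge c(u\wedge1)-\pi(|e|\wedge1)\qquad\text{for }u\ge0,\ e\in\mathbb R. \tag{5.3}$$

The first argument of $\psi_b$ in the $l$th term of $\Psi=\Psi_{ji}$ is $e_l+(T_{ji}-\theta)w_l+\sqrt v\,z_l$. Here the $z_l$ are independent standard normal, and $v=4\|f_i-\theta f_j\|^2/N\le16/N$. Since $\mathbb E\sin(t(x+\sqrt v z_l)/b)=e^{-t^2v/(2b^2)}\sin(tx/b)$,
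$$\mathbb E\Psi(\theta)=\sum_l l^{-\beta}\varphi\Big(\frac{e_l+(T_{ji}-\theta)w_l}{b}\Big).$$

*Fluctuations.* We have $v/(2b^2)\le\kappa\log N$, so $|\partial_x\psi_b|\le N^\kappa/b$. Hence $\Psi(\theta)$ is a Lipschitz function of $(z_l)$ with constant $CN^{\kappa}(\log N\sum_l l^{-2\beta})^{1/2}$. Gaussian concentration and a union bound over the grid give, with the required probability,
$$\max_\theta|\Psi(\theta)-\mathbb E\Psi(\theta)|\le CN^{\kappa_1}\log p_N\Big(\sum_{l\le CK}l^{-2\beta}\Big)^{1/2}=o(k^{1-\beta}). \tag{5.4}$$
For the last step, the bound is $N^{\kappa_1+o(1)}$ in case 1 and $N^{\kappa_1+r/4+o(1)}$ in case 2, while $k\ge N^{\rho/2}$.

*The mean.* Suppose $\theta\le T_{ji}-\Delta$ with $\Delta>0$. We use (5.3), Lemma 5.3, $b\asymp\zeta$ and the rearrangement inequality. They give $\mathbb E\Psi(\theta)\ge c\Sigma_1-C\Sigma_2$, where
$$\Sigma_1=\sum_{l\le c_1K}l^{-\beta}\Big(\frac{\Delta\, l^{-1/r}}{\zeta}\wedge1\Big),\qquad
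\Sigma_2=\sum_{l\le CK}l^{-\beta}\Big(\frac{l^{-1/\rho}}{\zeta}\wedge1\Big).$$
Let $\Lambda\ge1$ be a constant. In the next two paragraphs, $c$ and $C$ do not depend on $\Lambda$.

In case 1, splitting the sum at $k$ and using $\rho<2$ gives $\Sigma_2\le C\sqrt k$. Take $\Delta=\Lambda\zeta k^{1/r}$. The minimum in $\Sigma_1$ equals one for $l\le\Lambda^rk$, and $\Lambda^rk=o(K)$. Hence $\Sigma_1\ge c\Lambda^{r/2}\sqrt k$.

In case 2, put $E=\zeta^{-1}\int_k^Kx^{-1/\rho}dx$. Then $E\ge ck$ and $\Sigma_2\le CE$. Take $\Delta=\Lambda\theta_n$. By (3.2), $\Delta x^{-1/r}\le\zeta$ for $x\ge\Lambda^rk$. Since $r\ge1$ and $K/k\to\infty$, for large $n$,
$$\Sigma_1\ge\frac{\Lambda\theta_n}{\zeta}\int_{\Lambda^rk}^{c_1K}x^{-1/r}dx\ge\frac{c\Lambda\theta_n}{\zeta}\int_k^Kx^{-1/r}dx=c\Lambda E.$$

In both cases, a large fixed $\Lambda$ makes $\mathbb E\Psi(\theta)\ge ck^{1-\beta}$. By (5.4), $\Psi$ is positive at all grid points $\theta\le T_{ji}-\Delta$. Symmetrically, it is negative at all grid points $\theta\ge T_{ji}+\Delta$.

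Since $|T_{ji}|+\Delta=o(1)$, a sign change exists, and $|\widehat T_{ji}-T_{ji}|\le\Delta+1/N$. Finally, $\Delta\ge1/N$. This is immediate in case 1, and follows from (3.2) and $\rho>r/2$ in case 2. ∎

### 5.5. Proof of Theorem 3.2

We may assume $\rho\ge r^2/2$. Indeed, the class grows with $\rho$, and at $\rho=r^2/2$ inequality (3.2) gives $\theta_n^2\le\zeta^{2-r}\le\tau^{2-r}$.

On $\mathcal E$, Lemma 5.3 gives $\widehat r=r+o(1)$. For $r\ne1$ it follows that $\beta=\frac12\mathbf 1_{(r<1)}$ and $\kappa=r^2|r-1|/16+o(1)$. We apply Proposition 5.1 as follows.

- If $r<1$, case 1 applies because $\rho/4\ge r^2/8$. Here $\zeta^{1-\rho/r}\asymp\theta_n$.
- If $r>1$, case 2 applies because $\rho/2-r/4\ge r(r-1)/4$.
- If $r=1$, the stated tuning falls under case 2 when $\rho>1/2$. When $\rho=1/2$ it falls under case 1, with error $C\zeta^{1/2}\le C\tau^{1/2}$.

Thus $\|\widehat T-T\|\le C(\theta_n+\tau^{1-r/2})$ with probability at least $1-Cp_N^{-2}$. In particular, $\widehat T=I+o(1)$.

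Let $\widehat\Theta=\eta(Y^{(1)}F,12\tau)$. Its $(\nu,j)$ entry is zero if $|\bar y_{\nu j}|\le6\tau$, and is always within $18\tau$ of $\bar y_{\nu j}$. By (5.1),
$$\|\widehat\Theta-AM\|_F^2\le C\sum_{\nu,j}(\bar y_{\nu j}^2\wedge\tau^2)\le C\tau^{2-r}.$$
The singular values of $AM$ are bounded below and $\operatorname{ran}\widehat A=\operatorname{ran}\widehat\Theta$. This proves the subspace bound.

Let $D$ be the diagonal part of $M$, so that $M=DT$. Then
$$\widehat A-AD=(\widehat\Theta-AM)\widehat T^{-1}+AD(T-\widehat T)\widehat T^{-1}.$$
Since $|D_{jj}|\ge c$, the bound on $L(A,\widehat A)$ follows. The bounds in expectation hold because $L\le1$ and $p_N^{-2}\le\tau^{2-r}$. ∎

### 5.6. Proof of Theorem 3.3

The following lemma disguises a small shift by rare larger ones.

**Lemma 5.4.** *Let $J\ge1$ be an integer, $\underline b=2^{1-J}\zeta$ and $0<d\le\underline b$. There are probability measures $\mu^+,\mu^-$ on $\mathbb R$ such that:*

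1. *for all $x>0$ and $q\ge0$,*
$$\mu^\pm\{|\xi\mp d|>x\}\le\frac{C_q\,d}{J(x\vee\underline b)}\,(1+x/\zeta)^{-q};$$
2. *for all $v\ge1/(2N)$, the total variation distance between $\mu^+*N(0,v)$ and $\mu^-*N(0,v)$ is at most $CN^{-2}$.*

*Proof.* Fix a real even Schwartz function $\chi$ whose Fourier transform $\widehat\chi(t)=\int e^{\mathrm itx}\chi(x)dx$ equals one on $[-4,4]$. Put $b_l=2^{-l}\zeta$ and
$$\bar\chi(x)=\frac1J\sum_{l=0}^{J-1}\frac{\chi(x/b_l)}{b_l},\qquad g(x)=\bar\chi(x-d)-\bar\chi(x+d).$$
The positive and negative parts $g_+,g_-$ have a common integral $\lambda$. With $\delta_x$ denoting a point mass, define
$$\mu^+=\frac{\delta_d+g_-\,dx}{1+\lambda},\qquad \mu^-=\frac{\delta_{-d}+g_+\,dx}{1+\lambda}.$$

Since $d\le b_l$, the mean value theorem gives
$$|g(y\pm d)|\le \frac{C_q}{J}\sum_l\frac{d}{b_l^2}\,(1+|y|/b_l)^{-q-3}.$$
Integrate over $|y|>x$ and use $\sum_lb_l^{-1}(1+x/b_l)^{-2}\le C/(x\vee\underline b)$. This proves claim 1.

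Next, $(1+\lambda)(\mu^+-\mu^-)=(\delta_d-\delta_{-d})*(\delta_0-\bar\chi)$. After averaging over $l$ and rescaling, it suffices to bound $\|f\|_1$ for $f=\phi_w-\chi*\phi_w$. Here $\phi_w$ is the $N(0,w)$ density and $w=v/b_l^2\ge(\log N)/2$. The transform $\widehat f(t)=(1-\widehat\chi(t))e^{-wt^2/2}$ vanishes on $[-4,4]$. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\|f\|_1\le C(\|\widehat f\|_2+\|\widehat f\,'\|_2)\le Ce^{-4w}\le CN^{-2}.\qquad∎$$

From here on, constants do not depend on $s$. Let $\alpha_\nu=\alpha\nu^{-1/r}$, with $\alpha>0$ chosen so that $\sum_{\nu\ge1}\alpha_\nu^2=1/4$. Put $P=\lfloor p/(2m)\rfloor$ and $K'=\lceil C_1K\rceil$, where $C_1\ge1$ is a large constant. Our assumptions give $K'=o(\sqrt p)$ and $\log p_N\asymp\log p$.

Steps 1–4 prove the bound $c\theta_n^2$, and Step 5 proves the bounds $c\tau^{2-r}$.

**Step 1: two priors.** Let $\theta=c_2\theta_n$, where $c_2\le1$ is a small constant chosen after $C_1$. Put $k_*=\theta^{-1/\delta}$, so that $k_*\ge k$ by (3.2). Let $R_\pm$ be the $m\times m$ identity with its upper left block replaced by
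$$\frac1{\sqrt{1+\theta^2}}\begin{pmatrix}1&\pm\theta\\ \mp\theta&1\end{pmatrix}.$$
Under hypothesis $\pm$, we construct a random orthonormal $p\times m$ matrix $\Theta$ and set $A=\Theta R_\pm'$. Since $AA'=\Theta\Theta'$, the data may be generated as $X=U\Theta'+\sigma Z$, with $U$ and $Z$ standard Gaussian.

For each $\nu\le P$, the matrix $\Theta$ contains the $m$ *tail rows*
$$(\alpha_\nu,\xi_{\nu1},0,\dots,0),\qquad(-\xi_{\nu2},\alpha_\nu,0,\dots,0),\qquad \alpha_\nu e_j'\quad(3\le j\le m),$$
where $e_j$ is now the $j$th coordinate vector. With $d_\nu=\theta\alpha_\nu$, there are three zones:

- **(i)** for $\nu\le k_*\wedge K'$, set $\xi_{\nu1}=\xi_{\nu2}=0$;
- **(ii)** for $k_*<\nu\le K'$, draw all $\xi_{\nu j}$ independently from the measure $\mu^\pm$ of Lemma 5.4 with $d=d_\nu$;
- **(iii)** for $K'<\nu\le P$, set $\xi_{\nu1}=\xi_{\nu2}=\pm d_\nu$.

The choice of $J$ in zone (ii) depends on $\rho$. If $\rho>1$, then $\theta_n\asymp K^{-\delta}$, and we take $c_2$ so small that the zone is empty. If $\rho<1$, take $J=1$, which is allowed because $d_\nu\le\theta_nk^{-1/r}\le\zeta$. If $\rho=1$, then $\theta_nk^{-1/r}/\zeta\asymp(k/K)^\delta\log N$ is polynomially small. We can then take $J\asymp\log N$ with $d_\nu\le\underline b$ throughout the zone.

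Whenever zone (ii) is nonempty, the definition of $\theta_n$ gives
$$\sum_{\text{(ii)}}d_\nu\le C\theta_n\int_k^Kx^{-1/r}dx=C\int_k^Kx^{-1/\rho}dx\le CJ\zeta^{1-\rho}. \tag{5.5}$$

Let $\Gamma$ be the sum of the outer products of the tail rows. We add $m$ *head rows* forming the matrix $(I-\Gamma)^{1/2}$, which makes $\Theta$ orthonormal. Step 2 shows that this is well defined with probability $1-o(1)$.

The head rows and the rows of zones (i) and (ii) occupy fixed positions. The rows of zone (iii) are multiplied by independent random signs and padded with zero rows. They are then permuted uniformly among the remaining $p'\ge p/2$ positions.

**Step 2: membership in the class.** Let $\Gamma^0$ be the value of $\Gamma$ when all $\xi_{\nu j}$ in zone (ii) are zero. It is diagonal, has norm at most $1/2$, and is the same under both hypotheses.

In zone (ii), Lemma 5.4 with $q=2$ and the inequality $d_\nu\le\underline b\le\zeta/J$ give $\mathbb E\xi_{\nu j}^2\le Cd_\nu\zeta/J$. The diagonal entries of $\Gamma-\Gamma^0$ are nonnegative, and by (5.5) their means are at most $C\zeta^{2-\rho}\le C\zeta$. The $(1,2)$ entry is $\sum_{\text{(ii)}}\alpha_\nu(\xi_{\nu1}-\xi_{\nu2})$, which has mean zero and variance at most $C\zeta^2$. By Markov's inequality, with probability $1-o(1)$,
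$$\|\Gamma-\Gamma^0\|_F\le\zeta(\log N)^{1/4}=o(N^{-1/2}). \tag{5.6}$$

In $A=\Theta R_\pm'$, the tail row $(\nu,j)$ with $j\le2$ has a *main entry* $(\alpha_\nu\pm\theta\xi_{\nu j})/\sqrt{1+\theta^2}$ in column $j$. It also has one *cross entry*, of magnitude at most $|\xi_{\nu j}\mp d_\nu|$. Rows with $j\ge3$ have only the main entry $\alpha_\nu$. The cross entries vanish in zone (iii), and in zone (i) they are at most $\theta\nu^{-1/r}\le\nu^{-1/\rho}$.

Let $V(x)$ count the pairs $(\nu,j)$ in zone (ii) with $|\xi_{\nu j}\mp d_\nu|>x$. By Lemma 5.4 and (5.5),
$$\mathbb EV(x)\le\frac{C_q\,\zeta^{1-\rho}}{x\vee\underline b}(1+x/\zeta)^{-q}.$$
In particular, $\mathbb EV(x)\le C_2x^{-\rho}$ for all $x>0$, both for $\rho<1$ and for $\rho=1$.

Put $x_0=\zeta^{(1+\rho/r)/2}$. Taking $q$ large shows that $V(x_0)=0$ with probability $1-o(1)$. Since $V(x)$ is a sum of independent indicators, Chebyshev's inequality gives $\mathbb P\{V(x)>2C_2x^{-\rho}\}\le x^\rho/C_2$. Sum this over $x=2^{-l}x_0$, $l\ge0$, and use monotonicity. With probability $1-o(1)$, we obtain $V(x)\le Cx^{-\rho}$ for every $x>0$.

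On these events the cross entries form a vector in $w\ell_\rho(C)$. The main entries are $(1+o(1))\alpha_\nu$, because $\theta x_0=o(\tau)$ and $\alpha_\nu\ge c\tau$ in zone (ii). The $m$ head rows have entries at most one in magnitude. So (T1)–(T3) hold for a large constant $s$. We condition both priors on these events and on (5.6). They are then supported on $\mathcal T_n^=$.

**Step 3: the priors are indistinguishable.** We bound total variation distances given $U$, on the event $\|U\|^2\le2n$, which has probability $1-o(1)$.

First replace the head rows by $(I-\Gamma^0)^{1/2}$. The square root is Lipschitz on matrices bounded below by $I/4$. By (5.6), the mean of $X/\sigma$ therefore changes by $o(1)$ in Frobenius norm. Then remove the conditioning of the priors. Each operation changes the law of $X$ by $o(1)$ in total variation.

The groups of columns of $X$ belonging to the head and to the three zones are now independent. The head and zone (i) have the same law under both hypotheses, as do the columns of zone (ii) with $j\ge3$.

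Write $U_1,U_2$ for the first two columns of $U$. A column $(\nu,1)$ in zone (ii) equals $\alpha_\nu U_1+\xi_{\nu1}U_2+\sigma z$. Observing it amounts to observing $\xi_{\nu1}$ in Gaussian noise of variance $\sigma^2/\|U_2\|^2\ge1/(2N)$. The columns $(\nu,2)$ are analogous. By Lemma 5.4, zone (ii) contributes at most $CK'N^{-2}=o(1)$.

For zone (iii), we compare each hypothesis with pure noise by a second moment calculation of the kind used in sparse detection [1]. Let $v_1,\dots,v_{p'}$ be the rows before signing and permuting, including the zero rows. Put $\gamma_l=2N\|v_l\|^2$. Then
$$\gamma_*:=\max_l\gamma_l\le C_1^{-2/r}\log p_N,\qquad \bar\gamma:=\sum_l\gamma_l\le CN\tau^{2-r}=N^{r/2+o(1)}.$$
Let $\pi$ be a uniform permutation, and let $\mathsf e_t$ be the $t$th elementary symmetric polynomial in the $\gamma_l$. Since $\cosh y\le1+y^2e^{|y|}$, the $\chi^2$ divergence from pure noise satisfies
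$$1+\chi^2=\mathbb E\prod_l\cosh\Big(\frac{v_lU'Uv_{\pi(l)}'}{\sigma^2}\Big)\le\mathbb E\prod_l\big(1+e^{\gamma_*}\gamma_l\gamma_{\pi(l)}\big)=\sum_{t=0}^{p'}\frac{e^{t\gamma_*}\,\mathsf e_t^2}{\binom{p'}t}.$$
We have $\mathsf e_t\le\bar\gamma^t/t!$, and Maclaurin's inequality gives $\mathsf e_t/\binom{p'}t\le(\bar\gamma/p')^t$. Hence
$$1+\chi^2\le\exp\big(e^{\gamma_*}\bar\gamma^2/p'\big).$$
Now $\bar\gamma^2\le p^{r/r'+o(1)}$, while $e^{\gamma_*}\le p^{(1-r/r')/2}$ for large $C_1$. So $\chi^2\to0$. Altogether, the two marginal laws of $X$ are within $o(1)$ in total variation.

**Step 4: the priors are separated.** The $m$ tail rows with $\nu=1$ have fixed positions, and in $A$ they form the block $\alpha R_\pm'$. The first column of $\alpha R_+'$ is at distance at least $\alpha\theta$ from every column of $\alpha R_-'$ and from its negative. For unit vectors, $\sin\angle(a,\tilde a)\ge\min_\pm\|a\pm\tilde a\|/\sqrt2$.

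Hence $L^{1/2}(A^+,A^-)\ge\alpha\theta/\sqrt2$ for all $A^\pm$ in the supports of the two priors. An estimator with loss less than $\alpha^2\theta^2/8$ would identify the hypothesis. By Step 3, every test has average error probability at least $1/2-o(1)$. The minimax risk is therefore at least $c\theta_n^2$.

**Step 5: the subspace term.** Use the rows of Step 1 with $\theta=0$, all $\xi_{\nu j}=0$ and no random signs. The head block is then diagonal. Fix all positions except those of the rows $\alpha_\nu e_1'$ with $K'<\nu\le2K'$. Give each of these rows its own set of $p_0=\lfloor p/(3K')\rfloor\ge\sqrt p$ otherwise empty positions. Every placement gives a member of $\mathcal T_n^=$.

At most $2^{K'}p_0^{K'/2}$ placements differ from a given one in fewer than $K'/2$ rows. Greedy selection therefore yields at least $(\sqrt{p_0}/2)^{K'}$ placements that differ pairwise in at least $K'/2$ rows. The logarithm of their number is at least $cK'\log p$.

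Only $a_1$ varies in this family. It has nonnegative entries and is orthogonal to the other columns. So both the loading loss and the subspace loss between two members are at least $cK'\alpha_{2K'}^2\ge c\tau^{2-r}$.

The Kullback–Leibler divergence between the laws of $(U,X)$ under two members $A,\widetilde A$ is
$$\tfrac N2\|A-\widetilde A\|_F^2\le NK'\alpha_{K'}^2\le C_1^{-2/r}K'\log p_N.$$
For large $C_1$, Fano's inequality gives the lower bound $c\tau^{2-r}$ for both losses. Together with Step 4, this proves the theorem. ∎
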